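\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof#1.}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{A Sharp Signal Threshold for MAP Change-point Estimation in\\ Threshold Autoregressive State Space Models with Long Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the threshold autoregressive state space model of Choi, Li, Yau and Zhao, a change-point occurs when a latent random walk on the circle passes a threshold. Change-points are estimated from the maximum a posteriori (MAP) latent path, and the available guarantee is that a particle algorithm approaches the maximal posterior density. We ask when the MAP path itself is correct. We assume that the parameters are known, that the length and the number of cycles tend to infinity, and that the increments have a positive, differentiable, log-concave density on $(0,\infty)$ with no mode above its mean. The path is consistent if the cost of dropping one cycle exceeds the slope of the negative log-density at the mean. If the cost is smaller, it misses a positive fraction of the change-points. For two symmetric regimes and Gamma increments of shape $\alpha>1$ the threshold is explicit, and for almost all parameter values the ratio of the estimated to the true number of change-points tends to a rational number. With $\alpha=3/2$ and a mean shift of $1.5$ standard deviations in white noise, this number is $1/3$. For $\alpha>1$ the particle algorithm needs more than exponentially many particles to approach the maximum. For $\alpha<1$ and any fixed data set, it reports no change-point in the limit of many particles. Raising the shape by one in the criterion makes the maximizer consistent for every $\alpha>0$.
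\end{abstract}

keywords: Change-point, Cycle slip, Frenkel--Kontorova model, Maximum a posteriori estimation, Particle filter, Phase transition.

\section{Introduction}

Series that move through a few regimes in a recurring order arise in energy demand, physiology and climate records. Classical change-point methods locate the changes in an observed record \citep{AH}. When changes recur, one can also model the mechanism behind them and forecast the next one \citep{Agudelo,Choi}.

In the threshold autoregressive state space (TASS) model of \citet{Choi}, a latent random walk with Gamma increments travels around the unit circle. The observed autoregression changes whenever the walk passes a threshold. Past change-points are read off the maximum a posteriori (MAP) latent path, which is approximated by the best of $N$ paths from a bootstrap particle filter. This path also supplies the residuals for model checking and, in their data analysis, the reference values against which forecasts are judged. It is justified by their Theorem 4, an application of \citet{Miguez}: for fixed data, the posterior density of the best particle tends to the maximum as $N\to\infty$. Two improvements would be desirable. One would like the estimated change-points to be right, and one would like the convergence to occur at a feasible $N$.

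MAP paths are known to be atypical in other settings \citep{LK}. \citet{AG} identified the MAP sequence of a binary hidden Markov model with an Ising ground state and found first-order transitions in the noise level. \citet{CR} constructed a model whose MAP path diverges, and proved that the path stabilizes under log-concavity conditions that a threshold likelihood does not meet. \citet{Dutra} derived variational limits of MAP problems for discretized diffusions. Closest to our mechanism, \citet{Ezri} expressed the frequency of cycle slips of a phase smoother through the least action of a slip. There the slips are rare events caused by noise. We know of no earlier consistency criterion for the MAP path of the TASS model.

We give such a criterion for known parameters, long cycles and log-concave increments with no mode above the mean. The posterior density rewards increments near their mode, whereas the true walk advances at their mean. If the mode is smaller, a path can gain prior density by dropping a cycle. This gain is proportional to the cycle length, and so is the loss in likelihood. Longer regimes therefore do not help, and the outcome depends on the signal per observation. Theorem \ref{t:main} locates the boundary. For two symmetric regimes and Gamma shape $\alpha>1$, Theorems \ref{t:exact} and \ref{t:stairs} compute it and describe what happens below it. Theorem \ref{t:part} shows that for $\alpha>1$ exponentially many particles are too few to approach the maximum. It also shows that for $\alpha<1$ and fixed data, the output has no change-points as $N\to\infty$.

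The proofs reduce the MAP problem to a deterministic one of Frenkel--Kontorova type. From that theory we borrow the comparison of the energy of a dislocation with a misfit \citep{FvM} and the ordering of minimizers \citep{AL}. Locking at rational values is familiar there for other potentials \citep{Aubry}. In our case it follows from a theorem of \citet{Kesten} on irrational rotations.

Section 2 sets up the model and the estimator. Section 3 presents the threshold, Section 4 treats the particle algorithm, and Section 5 gives examples. All proofs are in the Appendix.

\section{The TASS Model and Its MAP Sequence}

\subsection{Model specification}

Fix $m\ge2$ and thresholds $0=r_0<\dots<r_m=1$, repeated periodically along the real line. Put $\rho_j=r_j-r_{j-1}$, and let $S(y)=j$ when $y \bmod 1\in[r_{j-1},r_j)$. The model is
\begin{equation}\label{model}
X_t=a_j+\phi_j(X_{t-1}-a_j)+\sigma_je_t\ \ \text{if } S(Y_t)=j,\qquad Y_t=Y_{t-1}+\xi_t/L \pmod 1 .
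\end{equation}
The $e_t$ are i.i.d.\ $N(0,1)$ and independent of the latent process. The $\xi_t$ are i.i.d.\ and positive with mean one, so a cycle lasts about $L$ steps. The Gamma$(\alpha,\beta)$ increments of \citet{Choi} correspond to $\xi_t\sim\text{Gamma}(\alpha,\alpha)$ and $L=\beta/\alpha$. We assume that $|\phi_j|<1$ and $\sigma_j>0$, that the triples $(a_j,\phi_j,\sigma_j)$ are distinct, and that the process is stationary with $Y_t$ uniform.

We observe $X_0,\dots,X_n$, and all parameters are known. Except in Theorem \ref{t:part}(b), limits are taken as
\begin{equation}\label{asy}
L\to\infty,\qquad n/L\to\infty,
\end{equation}
with the regimes and the law of $\xi_t$ fixed. This is the setting of infrequent, recurring changes for which the model was designed.

Let $f_j(x'\mid x)$ be the transition density of regime $j$. Let $X^{(i)}$ be the stationary autoregression of regime $i$ driven by $\{e_t\}$. The signal is measured by the Kullback--Leibler rates
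\[
D_{ij}=\E\log\frac{f_i(X_1^{(i)}\mid X_0^{(i)})}{f_j(X_1^{(i)}\mid X_0^{(i)})}.
\]
They are positive for $i\ne j$. We write $D_{\min}$ and $D_{\max}$ for their extremes over $i\neq j$.

\subsection{MAP sequence estimation}

For a path $y\in[0,1)^{n+1}$, define its speeds $v_t\in(0,L]$ by $v_t\equiv L(y_t-y_{t-1})\pmod L$. Given a function $\Lambda$, consider the criterion
\begin{equation}\label{crit}
\ell(y)=\sum_{t=1}^n\Big[\log\sum_{k\ge0}e^{-\Lambda(v_t+kL)}+\log f_{S(y_t)}(X_t\mid X_{t-1})\Big].
\end{equation}
If $\xi_t$ has density proportional to $e^{-\Lambda}$, then up to a constant $\ell$ is the log-posterior used in Algorithm 2 of \citet{Choi}. Theorem \ref{t:main} does not need this link between $\Lambda$ and $\xi_t$. It needs only the following condition.

\medskip\noindent{\bf Assumption A.} $\Lambda$ is convex and differentiable on $(0,\infty)$, and $\Lambda(v)>\Lambda(1)$ for $v>1$.\medskip

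Under this assumption put
\[
\mu=\Lambda'(1)\ge0,\qquad H(v)=\Lambda(v)-\Lambda(1)-\mu(v-1)\ge0 .
\]
For Gamma increments, $\Lambda(v)=\alpha v-(\alpha-1)\log v$. Assumption A then holds for $\alpha\ge1$, with $\mu=1$.

The supremum of $\ell$ need not be attained. We call a random path $\hat y$ a \emph{MAP sequence} if $\ell(\hat y)\ge\sup\ell-o_p(n)$. This includes exact maximizers. By Lemma \ref{l:transfer}, it also includes the output of the Viterbi algorithm on an equally spaced grid of mesh $o(1/L)$. We assess a path by
\[
\bar v(y)=\frac1n\sum_{t=1}^nv_t,\qquad \bar M(y)=\frac1n\#\{1\le t\le n:S(y_t)\ne S(Y_t)\},
\]
and write $\hat v=\bar v(\hat y)$ and $\hat M=\bar M(\hat y)$. The path $\hat y$ passes $mn\hat v/L+O(1)$ thresholds, while the true path passes $(1+o_p(1))mn/L$. Thus $\hat v$ is asymptotically the ratio of the estimated to the true number of change-points. We call $\hat y$ \emph{consistent} if $\hat v\pto1$ and $\hat M\pto0$.

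\section{Limits of MAP Change-point Estimation}

\subsection{The cost of dropping a cycle}

Measure time in cycles, so that the true path is close to $t\mapsto t$. A \emph{trajectory} is a continuous, piecewise linear function $z$ with positive slopes. On an interval $I=[s,s']$, its action, lag and mismatch are
\begin{gather*}
A_I=\int_I\big[H(z'(t))+D_{S(t),S(z(t))}\big]dt,\qquad \Delta_I=|I|-\big(z(s')-z(s)\big),\\
M_I=|\{t\in I:S(z(t))\ne S(t)\}|.
\end{gather*}
The deterministic counterpart of $-\ell/L$, up to a constant, is
\begin{equation}\label{split}
\int_I\big[\Lambda(z')-\Lambda(1)+D_{S(t),S(z(t))}\big]dt=A_I-\mu\Delta_I .
\end{equation}
Each dropped cycle therefore earns $\mu$. A \emph{slip} is a trajectory on some $[s,s']$ with $z(s)=s$ and $z(s')=s'-1$. The cost of dropping a cycle is
\[
\cE=\inf\{A_I: z\text{ is a slip on }I\}.
\]
A trajectory is \emph{periodic} if $z(t+T)=z(t)+R$ for positive integers $T$ and $R$. For $\zeta\ge0$ let
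\[
\lambda(\zeta)=\inf_{z\text{ periodic}}\frac{A_{[0,T]}-\zeta\Delta_{[0,T]}}{T}.
\]

\begin{prop}\label{p:basic}
Under Assumption A,
\[
(1-\rho_{\max})D_{\min}\le\cE\le\inf_{T>1}T\big[H(1-1/T)+D_{\max}\big].
\]
The function $\lambda$ is finite and concave. It vanishes on $[0,\cE]$ and is negative on $(\cE,\infty)$.
\end{prop}

\subsection{The consistency threshold}

\begin{theorem}\label{t:main}
Suppose that \eqref{model}, \eqref{asy} and Assumption A hold, and let $\hat y$ be any MAP sequence.
\begin{itemize}
\item[(a)] If $\cE>\mu$, then $\hat y$ is consistent.
\item[(b)] If $\cE<\mu$, then with $c=-\lambda(\mu)/(\mu-\cE)>0$,
\[
\hat v\le1-c+o_p(1),\qquad \hat M\ge(1-\rho_{\max})c-o_p(1).
\]
\item[(c)] If $\mu>0$ and $\lambda$ is differentiable at $\mu$, then $\hat v\pto1+\lambda'(\mu)$.
\end{itemize}
\end{theorem}

We do not settle the boundary case $\cE=\mu$. Since $TH(1-1/T)\to0$ as $T\to\infty$, Proposition \ref{p:basic} gives the following dichotomy.

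\begin{corollary}\label{c:mode}
In the setting of Theorem \ref{t:main}, if $\mu=0$, then MAP sequences are consistent for all distinct regimes. If $\mu>0$, there is $d>0$, depending only on $\Lambda$, such that no MAP sequence is consistent when $D_{\max}<d$.
\end{corollary}

For the posterior criterion, $\mu=0$ means that the mean increment is a mode. No Gamma law has this property.

\begin{remark}\rm
For Gamma increments of any shape $\alpha>0$, take $\Lambda(v)=\alpha(v-\log v)$ in \eqref{crit}. That is, score the paths with the Gamma$(\alpha+1,\beta)$ density. Then $\mu=0$, and the maximizer is consistent for all distinct regimes.
\end{remark}

\begin{remark}\rm
The failure in Theorem \ref{t:main}(b) is not caused by a lack of information. Let $Y'$ be drawn from the exact posterior. Then $(X,Y')$ and $(X,Y)$ have the same law. Both $Y'$ and $Y$ therefore agree in regime with the estimator of Remark 1 at all but $o_p(n)$ times. The posterior concentrates on nearly correct segmentations even when its mode is wrong.
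\end{remark}

\subsection{Two symmetric regimes}

By the \emph{symmetric model} we mean $m=2$, $r_1=1/2$ and $D_{12}=D_{21}=D$, with Gamma increments of shape $\alpha>1$ and the posterior criterion. Write $\gamma=\alpha-1$. A mean shift of $\delta$ standard deviations in white noise has $D=\delta^2/2$.

\begin{theorem}\label{t:exact}
In the symmetric model, put $h_k=(h-D|k|)_+$ for $k\in\Z$, where $h>0$ is the unique solution of $\sum_k(e^{h_k/\gamma}-1)=2$. Then
\begin{equation}\label{Eform}
\cE=\frac D2+h-\gamma+\frac12\sum_kh_k .
\end{equation}
There is a unique $D_c(\alpha)\in(0,2)$ at which $\cE=1$. Under \eqref{asy}, MAP sequences are consistent if $D>D_c$. If $D<D_c$, they satisfy
\[
\hat v\le \frac{q}{q+2}+o_p(1),\qquad q=\#\{k:h_k>0\}\le1+\sqrt{8\gamma/D}.
\]
Moreover,
\[
D_c=2-\gamma(3\log3-2)\ \text{ for }\ \gamma\le\frac1{2\log3-1},\qquad\text{and}\qquad \lim_{\alpha\to\infty}\alpha D_c=\frac98 .
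\]
\end{theorem}

Since $q$ stays bounded as $D\uparrow D_c$, the transition is discontinuous. A fixed share of the change-points is lost as soon as the threshold is crossed. The next theorem describes what remains.

\begin{theorem}\label{t:stairs}
Consider MAP sequences in the symmetric model under \eqref{asy}.
\begin{itemize}
\item[(a)] Suppose that $\gamma(3\log3-2)\le D<2$, and that $\gamma\log u+(\alpha-D/2)/u$ has a unique minimizer $u^*$ among the odd positive integers. Then $\hat v\pto1/u^*$.
\item[(b)] For each value of $D/\gamma$ and all but countably many $\gamma$, the ratio $\hat v$ converges in probability to a rational number.
\end{itemize}
\end{theorem}

\section{Limits of the Particle Algorithm}

The algorithm of \citet{Choi} starts from $N$ independent uniform points. At each time it extends every path by an independent step of the latent walk. It then draws $N$ paths independently from these, with probabilities proportional to $f_{S(y_t)}(X_t\mid X_{t-1})$. The output $\hat y^N$ is the final path with the largest posterior density.

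\begin{theorem}\label{t:part}
Let $\xi_t$ have density proportional to $e^{-\Lambda}$.
\begin{itemize}
\item[(a)] Suppose that $\Lambda$ is strictly convex and satisfies Assumption A, as for Gamma increments with $\alpha>1$. For every $B>0$ there is $c>0$ such that, under \eqref{asy} and for $N\le e^{Bn}$,
\[
P\big(\ell(\hat y^N)\le\sup\ell-cn\big)\to1 .
\]
\item[(b)] Suppose that the increments are Gamma with $\alpha<1$. Fix $n$, $L$ and the data. Then $\sup\ell=\infty$, and
\[
P\big(\hat y^N\text{ passes no threshold}\big)\to1\qquad\text{as }N\to\infty .
\]
\end{itemize}
\end{theorem}

By part (a), reaching the maximum to within $o_p(n)$ requires $(\log N)/n\to\infty$. Exponential requirements are known for particle filters with a high-dimensional state, where the weights collapse \citep{Bickel}. Here the state is one-dimensional, and the obstacle is that nearly optimal paths have nearly equal consecutive increments.

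Part (b) applies to the shape $0.5$ in the simulations of \citet{Choi}, and to the shapes $0.223$ and $0.211$ fitted to their data. It does not say that their output with a moderate number of particles is poor. It shows that the quality of that output cannot be explained by the limit $N\to\infty$. Their predictor of future change-points averages over all particles, and our results do not concern it.

\section{Examples}

Table \ref{tab} evaluates Theorems \ref{t:exact} and \ref{t:stairs}(a) for a mean shift of $\delta$ standard deviations in white noise. The critical shift is $\delta_c=\sqrt{2D_c}$. At $\alpha=3/2$ and $\delta=1.5$ the changes are easy to detect in long regimes, yet the MAP sequence reports only one for every three that occur.

\begin{table}[h]
\centering
\caption{Critical shift and exact limit of $\hat v$ in the symmetric model.}\label{tab}
\begin{tabular}{cccccc}
\hline
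$\alpha$&$\delta_c$&$\delta=1.25$&$\delta=1.5$&$\delta=1.75$&$\delta=2$\\\hline
1.1&1.934&1/7&1/5&1/3&1\\
1.25&1.831&1/3&1/3&1/3&1\\
1.5&1.644&1/3&1/3&1&1\\\hline
\end{tabular}
\end{table}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\section{Appendix}

\begin{lemma}\label{l:det}
Every slip has mismatch at least $1-\rho_{\max}$. For every trajectory, every interval $I$ and every $\zeta\ge0$,
\begin{gather}
A_I\ge\cE(\Delta_I-2),\qquad M_I\ge(1-\rho_{\max})(\Delta_I-2),\label{slips}\\
A_I-\zeta\Delta_I\ge\lambda(\zeta)|I|-C_\zeta,\label{close}
\end{gather}
where $C_\zeta$ depends on neither the trajectory nor $I$.
\end{lemma}

\pf{} For a slip on $[s,s']$, let $d(t)$ be the number of thresholds in $(s,t]$ minus the number in $(s,z(t)]$. It goes from $0$ to $m$. Its upward jumps have size one and occur only when $t$ is a threshold. Let $t_1$ be the first time that $d=m$, and let $t_0$ be the last earlier jump from $0$ to $1$. On $[t_0,t_1)$ we have $1\le d\le m-1$, so the regimes differ. The interval $[t_0,t_1]$ contains at least $m$ thresholds, so its length is at least $1-\rho_{\max}$.

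The continuous function $t-z(t)$ increases by $\Delta_I$ over $I$. Hence $I$ contains at least $\Delta_I-2$ non-overlapping intervals on which it passes from some integer $j$ to $j+1$. On each of them $z+j$ is a slip. This proves \eqref{slips}.

For \eqref{close}, append a linear piece with duration and rise in $[1,2)$, chosen so that the total duration $T$ and the total rise are integers. Its slope lies in $(1/2,2)$, so its action is bounded. Periodic extension gives $\lambda(\zeta)T\le A_I-\zeta\Delta_I+C$. Finally, $|I|\le T\le |I|+2$ and $\lambda(\zeta)\ge-\zeta$. \done

\pf{ of Proposition \ref{p:basic}} The lower bound on $\cE$ follows from Lemma \ref{l:det}. For the upper bound use the slip of constant slope $1-1/T$. The function $\lambda$ is an infimum of affine functions, and $-\zeta\le\lambda(\zeta)\le0$ because $z(t)=t$ is periodic. Applying \eqref{slips} over many periods gives $A_{[0,T]}\ge\cE\max(\Delta_{[0,T]},0)$ for periodic $z$. Thus $\lambda=0$ on $[0,\cE]$. If $\zeta>\cE$, take a slip with action below $\zeta$, continue it with slope one until its duration is an integer, and repeat it periodically. This shows that $\lambda(\zeta)<0$. \done

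We now connect the criterion to the deterministic problem. Put
\[
U_t(j)=\log\frac{f_{S(Y_t)}(X_t\mid X_{t-1})}{f_j(X_t\mid X_{t-1})},\qquad
w_t=\max_{i,j}\Big|\log\frac{f_i(X_t\mid X_{t-1})}{f_j(X_t\mid X_{t-1})}\Big| .
\]
We have $|X_t|\le C\sum_{k\ge0}(\max_j|\phi_j|)^k(1+|e_{t-k}|)$. Therefore $|X_t|$ and $w_t$ are dominated by stationary ergodic sequences that have all moments and do not depend on $L$. Maximizing $\ell$ is the same as minimizing
\[
Q(y)=\frac1n\sum_{t=1}^n\big[\kappa_L(v_t)-\Lambda(1)+U_t(S(y_t))\big],\qquad \kappa_L(v)=-\log\sum_{k\ge0}e^{-\Lambda(v+kL)},
\]
since $Q+\ell/n$ does not depend on $y$.

For $\varepsilon\in(0,1)$, let $\Lambda_\varepsilon$ equal $\Lambda$ on $[\varepsilon,\infty)$ and the tangent at $\varepsilon$ on $[0,\varepsilon]$. It is convex and at most $\Lambda$. By convexity and Assumption A,
\[
\Lambda_\varepsilon(v+kL)-\Lambda_\varepsilon(v)\ge\Lambda_\varepsilon(kL)-\Lambda_\varepsilon(0)\ge ckL-C_\varepsilon
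\]
for some $c>0$. Hence, uniformly in $v\in(0,L]$,
\begin{equation}\label{wrap}
\Lambda_\varepsilon(v)-o(1)\le\kappa_L(v)\le\Lambda(v).
\end{equation}

\begin{lemma}\label{l:noise}
Let $\eta_t(j)=U_t(j)-D_{S(Y_t),j}$. Under \eqref{asy}, for every fixed $b$,
\[
\sup_{y:\,\bar v(y)\le b}\Big|\sum_{t=1}^n\eta_t(S(y_t))\Big|=o_p(n).
\]
\end{lemma}

\pf{} Let $J=\lfloor\sqrt L\rfloor$, and cut $\{1,\dots,n\}$ into stretches of between $J$ and $2J$ times. Consider a stretch $(t_0,t_1]$. Since $Y_{t_0}$ is uniform, the true path passes a threshold there with probability $O(J/L)$. By the Cauchy--Schwarz inequality, this event contributes $o(J)$ to $\E|\sum_{t_0<t\le t_1}\eta_t(j)|$.

Otherwise the regime is constant, say $i$, and $X_t-X^{(i)}_t=\phi_i^{t-t_0}(X_{t_0}-X_{t_0}^{(i)})$. As $U_t(j)$ is quadratic in $(X_{t-1},X_t)$, replacing $X$ by $X^{(i)}$ changes the sum by $O(1)$ in $L^1$. The $L^1$ ergodic theorem for the $m$ processes $X^{(i)}$ now gives $\E\max_j|\sum_{t_0<t\le t_1}\eta_t(j)|=o(J)$. So the stretches on which $S(y_t)$ is constant contribute $o_p(n)$, uniformly in $y$.

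The remaining stretches contain at most $2Jm(1+nb/L)=o(n)$ times. By the Cauchy--Schwarz inequality they contribute at most $o(n)^{1/2}\big(\sum_t\max_j\eta_t(j)^2\big)^{1/2}=o_p(n)$. \done

\begin{lemma}\label{l:transfer}
In the setting of Theorem \ref{t:main}, $\hat v\le1+o_p(1)$. Suppose that real constants $c_0,c_1,c_2,C$ satisfy
\begin{equation}\label{hyp}
A_I-\mu\Delta_I\ge c_0|I|+c_1\Delta_I+c_2M_I-C
\end{equation}
for all trajectories and intervals. Then
\begin{equation}\label{concl}
c_0+c_1(1-\hat v)+c_2\hat M\le\lambda(\mu)+o_p(1).
\end{equation}
Also, a maximizer of $\ell$ over an equally spaced grid of mesh $o(1/L)$ is a MAP sequence.
\end{lemma}

\pf{} \emph{Step 1: blocks.} Fix an integer $K\ge2$, and cut $\{1,\dots,n\}$ into blocks of between $KL$ and $3KL$ times. For a block $(t_0,t_1]$ put $s_t=Y_{t_0}+(t-t_0)/L$ and $I=[s_{t_0},s_{t_1}]$. Since $Y_{t_0}$ is uniform and independent of the later increments,
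\[
P\big(S(Y_t)\ne S(s_t)\big)\le\frac mL\,\E\Big|\sum_{t_0<i\le t}(\xi_i-1)\Big|\to0
\]
uniformly in $t$. We may therefore replace $S(Y_t)$ by $S(s_t)$ in $\bar M(y)$ and in $n^{-1}\sum_tD_{S(Y_t),S(y_t)}$. The error is $o_p(1)$, uniformly in $y$.

Suppose that a trajectory satisfies $z(s_t)\equiv y_t\pmod 1$ along a block. Then $\sum_tD_{S(s_t),S(y_t)}$ and $L\int_ID_{S(s),S(z(s))}\,ds$ differ only through the steps in which $s$ or $z(s)$ passes a threshold. The same holds for the mismatch. If the total rise over all blocks is $O(n/L)$, there are $O(n/L)=o(n)$ such steps.

\emph{Step 2: upper bound on $\inf Q$.} Fix a periodic trajectory $z$ and build a path block by block. During the first $\lceil L\rceil$ steps of a block, move at constant speed over a distance in $[1,2)$, chosen so as to arrive at $z(s_t)$ modulo one. For the rest of the block set $y_t=z(s_t)\bmod1$. All speeds lie in a compact subset of $(0,\infty)$ that depends only on $z$. By \eqref{wrap}, Jensen's inequality on each step, Lemma \ref{l:noise}, Step 1 and \eqref{split},
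\[
Q(y)\le (A_{[0,T]}-\mu\Delta_{[0,T]})/T+C_z/K+o_p(1).
\]
Since $z$ and $K$ are arbitrary,
\begin{equation}\label{upper}
\inf Q\le\lambda(\mu)+o_p(1)\le o_p(1).
\end{equation}
Rounding this path to a grid of mesh $o(1/L)$ changes each speed by $o(1)$ and changes $O(n/L)$ regime labels. So \eqref{upper} also holds for the minimum over the grid.

\emph{Step 3: the mean speed.} By \eqref{wrap} and Jensen's inequality,
\[
Q(y)\ge\Lambda_\varepsilon(\bar v(y))-\Lambda(1)-\frac1n\sum_tw_t-o(1).
\]
Together with \eqref{upper}, this gives
\begin{equation}\label{tight}
\sup\{\bar v(y):\ell(y)\ge\sup\ell-n\}=O_p(1).
\end{equation}
Lemma \ref{l:noise} therefore applies to $\hat y$. As $D_{ij}\ge0$, it yields $\Lambda_\varepsilon(\hat v)-\Lambda(1)\le o_p(1)$. By Assumption A, $\hat v\le1+o_p(1)$.

\emph{Step 4: lower bound on $Q(\hat y)$.} Take $\varepsilon=\rho_{\min}/(3K)$. In each block, unwrap $\hat y$ and interpolate linearly. This gives a trajectory $z$ on $I$ with slope $v_t$ on $(s_{t-1},s_t)$. By \eqref{wrap}, Lemma \ref{l:noise} and Step 1,
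\begin{equation}\label{lower}
Q(\hat y)\ge\frac Ln\sum_I\int_I\big[\Lambda_\varepsilon(z')-\Lambda(1)+D_{S(s),S(z(s))}\big]ds-o_p(1).
\end{equation}
Make $z$ linear between its successive threshold crossings and the ends of $I$. The regimes are unchanged, and by Jensen's inequality the integral does not increase. Each piece between two crossings has slope at least $\rho_{\min}/|I|\ge\varepsilon$.

If an end piece has slope $v<\varepsilon$, raise the slope to $\varepsilon$ and keep its crossing fixed. If there is no crossing at all, start the piece at the lower end of its regime. The new piece rises by at most $\rho_{\min}$, so its regime is unchanged almost everywhere. The lag changes by at most one. The integral increases by at most $\mu$, because $\Lambda(\varepsilon)-\Lambda_\varepsilon(v)=\Lambda'(\varepsilon)(\varepsilon-v)\le\mu\varepsilon$.

On the resulting trajectory $\Lambda_\varepsilon=\Lambda$, so \eqref{split} and \eqref{hyp} apply. Each integral in \eqref{lower} is thus at least $c_0|I|+c_1\Delta_I+c_2M_I-C'$. Here $\Delta_I$ and $M_I$ refer to the original $z$, and $C'$ does not depend on $K$. Summing over at most $n/(KL)$ blocks gives
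\[
Q(\hat y)\ge c_0+c_1(1-\hat v)+c_2\hat M-C'/K-o_p(1).
\]
As $K$ is arbitrary, \eqref{upper} gives \eqref{concl}. By \eqref{close} we may take $(c_0,c_1,c_2)=(\lambda(\mu),0,0)$, so $\inf Q=\lambda(\mu)+o_p(1)$. With Step 2, this proves the claim about the grid. \done

\pf{ of Theorem \ref{t:main}} By \eqref{close}, condition \eqref{hyp} holds with $(c_0,c_1,c_2)=(\lambda(\zeta),\zeta-\mu,0)$. Hence, for every $\zeta\ge0$,
\begin{equation}\label{tilt}
(\zeta-\mu)(1-\hat v)\le\lambda(\mu)-\lambda(\zeta)+o_p(1).
\end{equation}
Letting $\zeta$ approach $\mu$ from both sides proves (c).

Let $\cE>\mu$. Then \eqref{tilt} with $\zeta=\cE$ gives $\hat v\ge1-o_p(1)$, so $\hat v\pto1$. Combining $A_I\ge D_{\min}M_I$ with \eqref{slips} gives
\[
A_I-\mu\Delta_I\ge(1-\mu/\cE)D_{\min}M_I-2\mu .
\]
Since $\lambda(\mu)=0$, Lemma \ref{l:transfer} yields $\hat M\pto0$. This proves (a).

Let $\cE<\mu$. Then \eqref{tilt} with $\zeta=\cE$ gives $1-\hat v\ge c-o_p(1)$. By \eqref{close} and the second inequality in \eqref{slips}, condition \eqref{hyp} holds with $(c_0,c_1,c_2)=(\lambda(\mu),1-\rho_{\max},-1)$. Thus $\hat M\ge(1-\rho_{\max})(1-\hat v)-o_p(1)$, which proves (b). \done

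\pf{ of Theorem \ref{t:exact}} \emph{Step 1: crossing times.} Suppose that a trajectory passes the level $k/2$ at time $(k+x_k)/2$. Its $k$th segment then lasts $u_k/2$, where $u_k=1+x_k-x_{k-1}>0$. Define
\[
\psi(u)=uH(1/u)=\gamma(u\log u-u+1),\qquad V(x)=\operatorname{dist}(x,2\Z).
\]
On the $k$th segment, $\int H(z')\ge\psi(u_k)/2$, with equality when $z$ is linear there. Write time on this segment as $(k-1+w)/2$ with $x_{k-1}\le w<1+x_k$. For almost every $w$, the regime is correct if $V'(w)=1$ and wrong if $V'(w)=-1$. Since $V(1+x)=1-V(x)$, the mismatch of the segment is
\[
\frac14\int_{x_{k-1}}^{1+x_k}(1-V'(w))\,dw=\frac14\big[u_k-1+V(x_{k-1})+V(x_k)\big].
\]
Extend a slip by slope one on both sides. Summing over its segments gives
\begin{equation}\label{Ex}
\cE=\frac D2+\frac12\inf\sum_k\big[\psi(u_k)+DV(x_k)\big],
\end{equation}
where $x_k=0$ for all sufficiently small $k$ and $x_k=2$ for all sufficiently large $k$.

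Similarly, call $x$ a \emph{configuration of type $(p,q)$} if $x_{k+q}=x_k+2p$ for integers $p$ and $q\ge1$, and all $u_k>0$. Every periodic trajectory gives a configuration. Conversely, a configuration gives a periodic trajectory with $T=q+2p$ and $R=q$, and we call $q/(q+2p)$ its speed. Hence
\begin{equation}\label{val}
\lambda(\zeta)=\inf_xF_\zeta(x),\qquad F_\zeta(x)=\frac{\sum_{k=1}^q[\psi(u_k)+DV(x_k)]+(D-2\zeta)p}{q+2p}.
\end{equation}

\emph{Step 2: the optimal slip.} In \eqref{Ex} we may assume that $x$ is nondecreasing. Indeed, keep only the values that exceed all earlier ones, up to the first that is at least $2$. Replace that value by $2$, and pad the sequence with zeros and twos. The new increments are nonnegative and no larger than the original increments at the retained indices. As $\psi$ increases on $[1,\infty)$ and all terms are nonnegative, the sum does not increase.

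Shift the index so that $x_{-1}\le1\le x_0$. Then $V(x_k)=x_k$ for $k<0$ and $V(x_k)=2-x_k$ for $k\ge0$. For any $h\ge0$ and $h_k=(h-D|k|)_+$, summation by parts gives
\[
\sum_kh_k(u_k-1)=2h-\sum_k|h_k-h_{k+1}|V(x_k)\ge2h-D\sum_kV(x_k).
\]
Also $\psi(u)\ge s(u-1)-\psi^*(s)$, where $\psi^*(s)=\gamma(e^{s/\gamma}-1)-s$, with equality at $u=e^{s/\gamma}$. The sum in \eqref{Ex} is therefore at least $2h-\sum_k\psi^*(h_k)$.

Now let $h$ solve the equation in the theorem. Put $u_k=e^{h_k/\gamma}$ and $x_k=\sum_{j\le k}(u_j-1)$. Then $x$ rises from $0$ to $2$, and $x_{-1}+x_0=2$ by symmetry. Moreover $|h_k-h_{k+1}|=D$ whenever $V(x_k)\ne0$. Both inequalities are thus equalities, and
\begin{equation}\label{dual}
\cE=\frac D2+\max_{h\ge0}\Big\{h-\frac12\sum_k\psi^*\big((h-D|k|)_+\big)\Big\},
\end{equation}
with the maximum attained at this solution. This is \eqref{Eform}.

\emph{Step 3: the threshold.} By \eqref{Eform} and \eqref{dual}, $\cE$ is continuous and strictly increasing in $D$, and it exceeds $D/2$. By Proposition \ref{p:basic} it tends to zero with $D$. So $D_c$ exists and is unique, and Theorem \ref{t:main}(a) applies above it.

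Repeating the optimal slip end to end gives a configuration of type $(1,q)$ with $F_1=2(\cE-1)/(q+2)$. Below $D_c$, the constant in Theorem \ref{t:main}(b) is therefore at least $2/(q+2)$. The bound on $q$ follows from $q\le1+2h/D$ and $h^2/D\le\sum_kh_k\le2\gamma$.

If $D\ge\gamma\log3$, then $h=\gamma\log3$ and $2\cE=D+\gamma(3\log3-2)$. The root $D=2-\gamma(3\log3-2)$ lies in this range exactly when $\gamma\le1/(2\log3-1)$.

Finally, let $D=d/\gamma$ with $d$ fixed and $\gamma\to\infty$. Then $h^2\le2d$, and Riemann sums give
\[
\sum_k(e^{h_k/\gamma}-1)=h^2/d+o(1),\qquad \sum_k\psi^*(h_k)=h^3/(3d)+o(1).
\]
Hence $h^2\to2d$ and $\cE\to\frac23\sqrt{2d}$. This limit equals one at $d=9/8$, so monotonicity in $D$ gives $\gamma D_c\to9/8$. \done

\pf{ of Theorem \ref{t:stairs}(a)} Put $c_*=\gamma(3\log3-2)$. Let $\bar\psi$ vanish on $(0,1]$ and interpolate $\psi$ linearly between consecutive odd integers. It is convex. For odd $l\geq 1$, the function $\bar\psi-\psi$ is concave on $[l,l+2]$ and vanishes at both ends. Its slopes at the ends have absolute values
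\[
\frac\gamma2\int_0^2\log\Big(1+\frac sl\Big)ds\qquad\text{and}\qquad\frac\gamma2\int_0^2\log\Big(1+\frac s{l+2-s}\Big)ds .
\]
Both are at most $c_*/2$. Thus $\bar\psi(u)\le\psi(u)+\frac12c_*V(u-1)$ for all $u>0$.

We have $V(u_k-1)\le V(x_{k-1})+V(x_k)$ and $D\ge c_*$. So for every configuration, with $u=1+2p/q$,
\[
\sum_{k=1}^q[\psi(u_k)+DV(x_k)]\ge\sum_{k=1}^q\bar\psi(u_k)\ge q\bar\psi(u),
\qquad
F_\zeta(x)\ge\frac{\bar\psi(u)+(D/2-\zeta)(u-1)}u .
\]
For $\zeta>D/2$, the last expression decreases on $(0,1]$ and is monotone between consecutive odd integers. At an odd integer $u$ it is attained by $x_k=k(u-1)$. Therefore
\[
\lambda(\zeta)=\min_{u\text{ odd}}\big\{\gamma\log u-(\gamma+\zeta-D/2)(1-1/u)\big\}.
\]
The unique minimizer $u^*$ at $\zeta=1$ remains the minimizer for $\zeta$ near $1$. Hence $1+\lambda'(1)=1/u^*$, and Theorem \ref{t:main}(c) applies. \done

For part (b) we use the following theorem of \citet{Kesten}. Let $\omega$ be irrational, and let $G$ be an arc of $\mathbb R/\Z$ with $0<|G|<1$. If $\sum_{k=1}^j(\mathbf 1\{k\omega\in G\}-|G|)$ is bounded in $j$, then $|G|\in\Z+\omega\Z$.

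\pf{ of Theorem \ref{t:stairs}(b)} By \eqref{val}, $\lambda_{\gamma,D}(\zeta)=\gamma\lambda_{1,D/\gamma}(\zeta/\gamma)$. A concave function has at most countably many points of non-differentiability. So for fixed $D/\gamma$, the function $\lambda$ is differentiable at $1$ for all but countably many $\gamma$. By Theorem \ref{t:main}(c), it suffices to show that $v=1+\lambda'(1)$ is then rational.

For a configuration of speed $s$ we have $\lambda(\zeta)\le F_1(x)-(\zeta-1)(1-s)$ for all $\zeta\ge0$. Differentiability therefore implies that
\begin{equation}\label{speeds}
\text{if }F_1(x^i)\to\lambda(1),\text{ then the speeds of }x^i\text{ tend to }v.
\end{equation}
Take such a sequence, of types $(p_i,q_i)$, and suppose that $v$ is irrational. As $0\le v\le1$, the ratios $\omega_i=p_i/q_i$ tend to the positive irrational number $\omega=(1/v-1)/2$. In particular $p_i>0$ and $q_i\ge2$ for large $i$.

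\emph{Step 1: ordering.} We show that $x^i$ can be taken to minimize $F_1$ within its type $(p,q)$ and to have the form
\begin{equation}\label{hull}
x_k=\chi(kp/q),\qquad \chi\text{ nondecreasing},\qquad\chi(\theta+1)=\chi(\theta)+2 .
\end{equation}
If $u_k=0$ is allowed, a minimizer exists by compactness. List the points $x_k+2l$, for $1\le k\le q$ and $l\in\Z$, in nondecreasing order as $b_j$, with $b_{j+q}=b_j+2$. The map $x_k+2l\mapsto x_{k+1}+2l$ defines a bijection $\pi$ of $\Z$ with
\[
\pi(j+q)=\pi(j)+q,\qquad \sum_{j=1}^q(b_{\pi(j)}-b_j)=2p .
\]
If $\pi(j)>\pi(j+1)$, exchange these two values and all their translates. This preserves the total displacement and removes one of the finitely many inversions per period. By convexity it does not increase $\sum_{j=1}^q\psi(1+b_{\pi(j)}-b_j)$. We end with an increasing bijection, which must be $j\mapsto j+p$.

The resulting sum $\sum_{j=1}^q[\psi(1+b_{j+p}-b_j)+DV(b_j)]$ is the average, over $1\le j_0\le q$, of the corresponding sums for the configurations $x_k=b_{j_0+kp}$. One of these is therefore a minimizer. It has the form \eqref{hull} with $\chi(\theta)=b_{j_0+\lfloor q\theta\rfloor}$, and it satisfies
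\begin{equation}\label{ubound}
1\le u_k\le1+2\lceil p/q\rceil .
\end{equation}

\emph{Step 2: runs of free sites are bounded.} Call $k$ \emph{pinned} if $x_k\in2\Z$, and \emph{free} otherwise. At a free site of a minimizer, $x_k$ is not an odd integer, because $V$ has a concave kink there and $\psi$ is differentiable. Differentiating in $x_k$ gives
\[
\gamma\log u_{k+1}-\gamma\log u_k=DV'(x_k).
\]
By \eqref{ubound}, the sums of $V'(x_k)$ along runs of free sites are bounded by a constant $C$ that does not depend on $i$. By \eqref{hull}, there is an arc $G_i$ such that $V'(x_k)=2\cdot\mathbf 1\{k\omega_i\in G_i\}-1$ at every free site.

Suppose that, along a subsequence, $x^i$ has a free run whose length tends to infinity. Rotate $G_i$ so that this run starts at $k=1$. Pass to a further subsequence along which the arcs converge to an arc $G$. For fixed $k$, the indicators converge unless $k\omega$ is an endpoint of $G$. Since $\omega$ is irrational, this excludes at most two values of $k$. Hence
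\[
\Big|\sum_{k=1}^j\big(2\cdot\mathbf 1\{k\omega\in G\}-1\big)\Big|\le C+4\qquad\text{for all }j.
\]
Equidistribution forces $|G|=1/2$. Kesten's theorem then gives $1/2\in\Z+\omega\Z$, which is impossible. So for large $i$ the free runs have uniformly bounded length.

\emph{Step 3: conclusion.} Cut one period of $x^i$ at its pinned sites. Each piece, repeated periodically, is a configuration. By Step 2 and \eqref{ubound}, the types of these pieces lie in a finite set that does not depend on $i$. The numerator and the denominator in \eqref{val} are additive over the pieces. So some piece has a value of $F_1$ that is at most $F_1(x^i)$. By \eqref{speeds}, the speeds of these pieces tend to $v$. They lie in a finite set of rational numbers, which contradicts the irrationality of $v$. \done

Let $\nu$ denote the prior law of $(Y_0,\dots,Y_n)$.

\begin{lemma}\label{l:part}
Given the data, the probability that some final particle lies in a set $\mathcal A$ is at most $N\nu(\mathcal A)\exp(\sum_tw_t)$. If $n$, $L$ and the data are fixed and $N\nu(\mathcal A_N)\to\infty$, then some final particle lies in $\mathcal A_N$ with probability tending to one.
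\end{lemma}

\pf{} After each propagation or resampling step, sum $\nu(\mathcal A\mid y_0,\dots,y_t)$ over the particles. The initial sum has mean $N\nu(\mathcal A)$, and the final sum counts the particles in $\mathcal A$. Propagation preserves the sum in conditional mean. Resampling multiplies it, in conditional mean, by a factor in $[e^{-w_t},e^{w_t}]$. The first claim follows from Markov's inequality.

Given the past, each sum consists of independent terms in $[0,1]$, so its conditional variance is at most its conditional mean. If $N\nu(\mathcal A_N)\to\infty$, Chebyshev's inequality shows in turn that each of the finitely many sums tends to infinity in probability. \done

\pf{ of Theorem \ref{t:part}} (a) For $\varepsilon\in(0,1)$, put
\[
\Gamma(v,v')=\Big[\Lambda(v)+\Lambda(v')-2\Lambda\Big(\frac{v+v'}2\Big)\Big]\mathbf 1\{v,v'\in[\varepsilon,1/\varepsilon]\}.
\]
Let $\ell(y)\ge\sup\ell-cn$ with $c\le1$. In each pair $(v_{2k-1},v_{2k})$ that lies in $[\varepsilon,1/\varepsilon]^2$, replace both speeds by their average. By \eqref{wrap}, the prior part of $\ell$ increases by $\sum_k\Gamma(v_{2k-1},v_{2k})+o(n)$.

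The path is unchanged at even times. Its regime at an odd time changes only if it passes a threshold during that pair. By \eqref{tight} this happens $O_p(n/L)$ times. The Cauchy--Schwarz inequality then shows that the likelihood part changes by $o_p(n)$, uniformly in $y$. Hence, with probability tending to one, all such paths lie in
\[
\mathcal A=\Big\{y:\sum_k\Gamma(v_{2k-1},v_{2k})\le2cn\Big\}.
\]
Under $\nu$ we have $v_t=\xi_t$ unless $\xi_t>L$. So for every $\theta>0$,
\[
\nu(\mathcal A)\le e^{2c\theta n}\big(\E e^{-\theta\Gamma(\xi_1,\xi_2)}+o(1)\big)^{\lfloor n/2\rfloor}.
\]
There is a constant $C_1$ such that $\sum_tw_t\le C_1n$ with probability tending to one. By strict convexity, we can choose $\varepsilon$ small and then $\theta\ge1$ large so that $\E e^{-\theta\Gamma(\xi_1,\xi_2)}<e^{-2(B+C_1+2)}$. With $c=1/(2\theta)$ we obtain $N\nu(\mathcal A)e^{C_1n}=O(e^{-n})$, and Lemma \ref{l:part} completes the proof.

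(b) Under $\nu$, the variables $v_t/L$ are i.i.d.\ on $(0,1]$ and independent of the uniform starting point. Their density is within constant factors of $u^{\alpha-1}$. Put $Z=-\alpha\sum_t\log(v_t/L)$. Since $n$, $L$ and the data are fixed,
\[
\ell(y)=\frac{1-\alpha}{\alpha}Z+O(1)
\]
uniformly in $y$. Thus $\sup\ell=\infty$. Also, the value of $Z$ at $\hat y^N$ is within a constant $C$ of its largest value among the particles.

The joint density of the $n$ terms of $Z$ is within constant factors of that of independent standard exponentials. Hence $\nu(Z>s)\asymp s^{n-1}e^{-s}$ as $s\to\infty$. Independent exponentials are uniform on a simplex given their sum, so $\E_\nu[\sum_tv_t/L\mid Z>s]\to0$. Given the speeds, the path passes a threshold with probability at most $m\sum_tv_t/L$. Writing $\mathcal B$ for the set of paths that pass a threshold, we obtain
\[
\frac{\nu(\{Z>s-C\}\cap\mathcal B)}{\nu(Z>s)}\to0\qquad\text{as }s\to\infty .
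\]
Choose $s_N\to\infty$ so that $N\nu(Z>s_N)$ tends to infinity slowly enough that $N\nu(\{Z>s_N-C\}\cap\mathcal B)\to0$. By Lemma \ref{l:part}, with probability tending to one, some particle has $Z>s_N$ and no particle lies in $\{Z>s_N-C\}\cap\mathcal B$. On this event $\hat y^N\notin\mathcal B$. \done

\end{document}
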